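# A Sharp Dimension Threshold for Likelihood Ratio Testing with Interval-Censored Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Studies that detect an event only at clinic visits often record many covariates. Wu and Halabi (2026) proved a chi-squared limit for the spline-sieve likelihood ratio statistic in the interval-censored Cox model. They assume a fixed number $K$ of covariates, a smooth baseline hazard, and a sieve tuned to that smoothness. We show that the chi-squared approximation for the global test is valid whenever $K=o(n^{2/3})$, without sparsity and for a baseline hazard that is only bounded above and below. The result applies to the data-dependent knots used in practice, to all finer knot sequences, and to the nonparametric likelihood. Composite hypotheses and local alternatives are also covered. The threshold is sharp: with Gaussian covariates, the test exceeds its nominal level once $K$ reaches order $n^{2/3}$, for every baseline and inspection distribution satisfying our conditions.

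## 1 Introduction

When disease status is assessed at intervals, an event time is known only to lie between two visits. A natural question in such a study is whether a panel of markers has any effect on the hazard. The likelihood ratio test is attractive here because it needs no estimate of the information matrix. Its calibration, however, rests on theory for a fixed number of covariates.

For fixed dimension, efficient estimation in the interval-censored Cox model was studied by Huang (1996), Huang and Wellner (1997) and Zeng, Gao and Lin (2017). Spline methods were developed by Zhang, Hua and Huang (2010) and Wang et al. (2016). Murphy and van der Vaart (1997, 2000) gave the general theory of semiparametric likelihood ratios. Wu and Halabi (2026) adapted it to monotone splines and obtained a $\chi^2_K$ limit for the global test. They assume a hazard of Hölder smoothness $\rho>3/2$, use about $n^{1/(2\rho+1)}$ nearly uniform knots, and restrict the fit by a bound involving the true hazard. Their implementation uses $n^{1/3}$ quantile knots and no such bound, so it lies outside their theorem.

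Work on growing dimension in this model has concentrated on variable selection (Zhao et al., 2020; Pak et al., 2024). Pak et al. keep the number of nonzero coefficients fixed, citing the difficulty of controlling the Hessian of the profile likelihood. In parametric models, the condition $K^{3/2}/n\to0$ goes back to Portnoy (1988). He et al. (2021) studied phase transitions of the chi-squared approximation, and Chardon, Pathak and Zhivotovskiy (2026) identified the $K^{3/2}/n$ boundary for random-design logistic regression. Sur, Chen and Candès (2019) treated logistic regression with $K$ proportional to $n$. Semiparametric results with growing dimension include Lam and Fan (2008) and Andresen and Spokoiny (2014). These require smaller dimensions and do not treat a monotonicity constraint that may be active.

In this paper we show that the parametric threshold $n^{2/3}$ survives interval censoring and an unknown monotone baseline, and that it cannot be raised. We also remove the smoothness and tuning requirements described above.

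Section 2 defines the statistics. Section 3 states the results, and Section 4 checks the conditions for specific sieves. Section 5 discusses what remains open. Assumptions and proofs are in the Supplementary Material.

## 2 Likelihood Ratio Statistics and Their Sieves

Let the event time $T$ satisfy $\Pr(T>t\mid Z)=\exp\{-\Lambda_0(t)e^{\beta_0^\top Z}\}$, where $Z\in\mathbb R^K$ and $K$ may depend on $n$. The inspection times $U<V$ lie in $\mathcal T=[\tau_0,\tau_1]$ and are independent of $T$ given $Z$. We observe $n$ independent copies of $(U,V,\Delta_1,\Delta_2,\Delta_3,Z)$, where the $\Delta$'s indicate $T\le U$, $U<T\le V$ and $T>V$. With $S_i(t)=\exp\{-\Lambda(t)e^{\beta^\top Z_i}\}$, the likelihood is

$$L_n(\beta,\Lambda)=\prod_{i=1}^n\{1-S_i(U_i)\}^{\Delta_{1i}}\{S_i(U_i)-S_i(V_i)\}^{\Delta_{2i}}S_i(V_i)^{\Delta_{3i}}.$$

A sieve $\mathcal S_n$ is a convex set of nonnegative nondecreasing functions on $\mathcal T$. It may depend on the data. For an affine subspace $\mathbb B\subset\mathbb R^K$ of codimension $q\ge1$, the statistic for $H_0:\beta\in\mathbb B$ is

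$$lr=2\log\frac{\sup\{L_n(\beta,\Lambda):\beta\in\mathbb R^K,\ \Lambda\in\mathcal S_n\}}{\sup\{L_n(\beta,\Lambda):\beta\in\mathbb B,\ \Lambda\in\mathcal S_n\}}.$$

The global test has $q=K$.

Condition A4 describes the sieve by three numbers. The first, $a_n$, is its error in approximating $\Lambda_0$. The second, $b_n$, is its error in approximating Lipschitz perturbations of $\Lambda_0$. The third, $p_n$, bounds the number of polynomial pieces, and $p_n=\infty$ is always allowed. Put

$$m_n=\min\{n^{1/3},(p_n+K)\log n\}+na_n^2,$$

$$R_n=K\sqrt{\frac{m_n}{n}}+m_n\sqrt{\frac{K\log n}{n}}+\frac{Km_n^2}{n}+b_n\sqrt{Km_n}.$$

## 3 Asymptotic distribution of the likelihood ratio statistic

Let $\xi_i$ be the efficient score of observation $i$, let $I=E\xi_i\xi_i^\top$, and let $\bar\xi=n^{-1}\sum_i\xi_i$. Define the noncentrality

$$\zeta_n=n\min_{\beta\in\mathbb B}|I^{1/2}(\beta_0-\beta)|^2,$$

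which is zero under $H_0$.

**Theorem 1.** *Assume A1–A4. If $R_n=o(\sqrt q)$ and $\zeta_n=O(\sqrt q)$, then*

$$lr=n\min_{\beta\in\mathbb B}\big|I^{1/2}(\beta_0+I^{-1}\bar\xi-\beta)\big|^2+o_P(\sqrt q),$$

*and*

$$\sup_x\big|\Pr(lr\le x)-\Pr\{\chi^2_q(\zeta_n)\le x\}\big|\to0.$$

Suppose $b_n=O(n^{-1/3})$, as it is for the knots used in practice. Then $m_n=O(n^{1/3})$ and

$$R_n=O\big(Kn^{-1/3}+n^{-1/6}\sqrt{K\log n}\big).$$

This gives the following corollary.

**Corollary 1.** *Assume A1–A4 with $b_n=O(n^{-1/3})$, and let $\zeta_n=O(\sqrt q)$. The conclusions of Theorem 1 hold for the global test, and more generally for $q\asymp K$, whenever $K=o(n^{2/3})$. They hold for every $q$ if $K\log n=o(n^{1/3})$.*

The next theorem shows that the first growth condition cannot be weakened.

**Theorem 2.** *Assume A1, A2 and A4 with $b_n=O(n^{-1/3})$. Let $\beta_0=0$, let $Z\sim N(0,\mathrm{Id}_K)$ be independent of $(U,V)$, and let $\mathcal S_n$ be constructed without using the covariates. Suppose that $K^{3/2}/n\to\kappa\in(0,\infty]$ and $K\log n=o(n)$. Then the statistic for $H_0:\beta=0$ satisfies*

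$$lr\ge Q+\{1+o_P(1)\}\frac{K^2}{2n},\qquad Q\sim\chi^2_K.$$

*Consequently, the rejection probability of the nominal level-$\alpha$ test has lower limit at least $\Pr\{N(0,1)>z_\alpha-\kappa/\sqrt8\}>\alpha$, where $z_\alpha$ is the upper $\alpha$ normal quantile.*

Apply the two theorems along subsequences. For this design and $K\log n=o(n)$, **the global test has asymptotic level $\alpha$ if and only if $K=o(n^{2/3})$.**

Like Murphy and van der Vaart (1997) and Wu and Halabi (2026), we compare the two maximized likelihoods by moving each fit in the least favorable direction. Two difficulties arise.

First, Wu and Halabi keep the perturbed fit monotone by proving that the fitted hazard is bounded away from zero. No such bound is available for fine sieves. We instead mix the fit with a small multiple of a strictly increasing member of the sieve (Lemma 4).

Second, for $K\gg\sqrt n$ the linear predictors need not be uniformly small over the relevant neighborhood of $\beta_0$. We therefore expand only at one explicit point and control the rest of the neighborhood by concavity (Lemmas 2 and 3).

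## 4 Examples

**Quantile knots.** Let $\mathcal S_n$ consist of the functions $\alpha_0+\sum_j\alpha_jI_j^l$ with nonnegative coefficients, where the $I_j^l$ are I-splines. Equivalently, the B-spline coefficients are nonnegative and nondecreasing. Suppose the knot gaps in $\mathcal T$ are at most $\delta_n$.

Given a positive, nondecreasing, Lipschitz function, take its values at the Greville abscissae as B-spline coefficients. This is Schoenberg's approximation (de Boor, 2001). It belongs to $\mathcal S_n$ and has error $O(\delta_n)$. Hence A4 holds with $a_n=b_n=C\delta_n$ and $p_n=\infty$.

Now take at least $\lfloor n^{1/3}\rfloor$ equally spaced quantiles of the pooled inspection times as knots. The pooled density is bounded below, so the Dvoretzky–Kiefer–Wolfowitz inequality gives $\delta_n\le Cn^{-1/3}$ with probability tending to one. Corollary 1 applies, with no upper limit on the number of knots. For fixed $K$, any knots with $\delta_n=o\{(n\log n)^{-1/4}\}$ suffice.

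**The nonparametric likelihood.** If $\mathcal S_n$ contains all nonnegative nondecreasing functions, A4 holds with $a_n=b_n=1/n$ and $p_n=\infty$.

**The sieve in Wu and Halabi's theorem.** Their conditions C1–C4 imply A1–A3 under the following readings. The smooth density in C2 is Lipschitz, and its two marginals have a sum bounded below, as their Lemma 1 requires. Condition C4 means that $\operatorname{Var}(Z)$ is nonsingular, which is needed for identifiability.

Their restricted spline class is convex. It contains the Schoenberg approximations of small Lipschitz perturbations of $\Lambda_0$, because this approximation preserves the value at $\tau_0$ and bounds on the slope. Put $\nu=1/(2\rho+1)$. The approximant in the proof of their Lemma 1 allows $a_n\asymp n^{-\rho\nu}$, and we may take $b_n\asymp n^{-\nu}$ and $p_n\asymp n^\nu$. For fixed $K$ we get $m_n=O(n^\nu\log n)$ and $R_n\to0$. Their theorem is thus a special case of Theorem 1.

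## 5 Concluding Remarks

For the global test, the unknown baseline does not reduce the admissible number of covariates below the parametric order $n^{2/3}$. The test needs neither a smooth hazard nor knots chosen to match its smoothness.

Some questions remain. We do not claim that the condition in Corollary 1 for a single coefficient is sharp. Theorem 2 gives a lower bound on the excess of $lr$, but no matching upper bound from which to build a correction. Finally, we retain the usual assumption that the two visits are separated by a fixed gap.

## References

Andresen, A. and Spokoiny, V. (2014). Critical dimension in profile semiparametric estimation. *Electron. J. Statist.* 8, 3077–3125.

Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* 325, 333–366.

Chardon, H., Pathak, R. and Zhivotovskiy, N. (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

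de Boor, C. (2001). *A Practical Guide to Splines.* Springer.

Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.* 14, 1–16.

He, Y., Meng, B., Zeng, Z. and Xu, G. (2021). On the phase transition of Wilks' phenomenon. *Biometrika* 108, 741–748.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. arXiv:1107.3806.

Huang, J. (1996). Efficient estimation for the proportional hazards model with interval censoring. *Ann. Statist.* 24, 540–568.

Huang, J. and Wellner, J. A. (1997). Interval censored survival data: a review of recent progress. In *Proceedings of the First Seattle Symposium in Biostatistics.* Springer.

Lam, C. and Fan, J. (2008). Profile-kernel likelihood inference with diverging number of parameters. *Ann. Statist.* 36, 2232–2260.

Murphy, S. A. and van der Vaart, A. W. (1997). Semiparametric likelihood ratio inference. *Ann. Statist.* 25, 1471–1509.

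Murphy, S. A. and van der Vaart, A. W. (2000). On profile likelihood. *J. Amer. Statist. Assoc.* 95, 449–465.

Pak, D., Zhang, J., Wu, D., Weng, H. and Li, C. (2024). Variable selection in ultra-high dimensional feature space for the Cox model with interval-censored data. arXiv:2405.01275.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.* 16, 356–366.

Sur, P., Chen, Y. and Candès, E. J. (2019). The likelihood ratio test in high-dimensional logistic regression is asymptotically a rescaled chi-square. *Probab. Theory Related Fields* 175, 487–558.

van de Geer, S. (2000). *Empirical Processes in M-Estimation.* Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.

Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.

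Wang, L., McMahan, C. S., Hudgens, M. G. and Qureshi, Z. P. (2016). A flexible, computationally efficient method for fitting the proportional hazards model to interval-censored data. *Biometrics* 72, 222–231.

Wu, Y. and Halabi, S. (2026). A likelihood ratio testing approach for interval-censored data. arXiv:2606.11439.

Zeng, D., Gao, F. and Lin, D. Y. (2017). Maximum likelihood estimation for semiparametric regression models with multivariate interval-censored data. *Biometrika* 104, 505–525.

Zhang, Y., Hua, L. and Huang, J. (2010). A spline-based semiparametric maximum likelihood estimation method for the Cox model with interval-censored data. *Scand. J. Statist.* 37, 338–354.

Zhao, H., Wu, Q., Li, G. and Sun, J. (2020). Simultaneous estimation and variable selection for interval-censored data with broken adaptive ridge regression. *J. Amer. Statist. Assoc.* 115, 204–216.

## Supplementary Material

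### Technical assumptions

The distribution of the data may depend on $n$. The positive constants $c,C,\tau_0,\tau_1,\eta$ and the spline order $l$ do not. Write $\|\varphi\|_{\rm Lip}$ for the supremum norm plus the Lipschitz constant on $\mathcal T$.

**A1.** We have $c\le\Lambda_0(\tau_0)\le C$, and $c(v-u)\le\Lambda_0(v)-\Lambda_0(u)\le C(v-u)$ for $u<v$ in $\mathcal T$.

**A2.** Given $Z=z$, the pair $(U,V)$ has a density supported on the triangle $\{\tau_0\le u,\ u+\eta\le v\le\tau_1\}$, where $\eta<(\tau_1-\tau_0)/2$. On this triangle the density lies in $[c,C]$ and is $C$-Lipschitz, for every $z$.

**A3.** We have $|\beta_0^\top Z|\le C$. For all unit vectors $e$, $\operatorname{Var}(e^\top Z)\ge c$ and $E\exp\{(e^\top Z)^2/C\}\le2$.

**A4.** There are deterministic sequences $0<a_n\le b_n\to0$ and $p_n\in[1/b_n,\infty]$ such that the following hold with probability tending to one.

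1. Some $\Lambda\in\mathcal S_n$ satisfies $\|\Lambda-\Lambda_0\|_\infty\le a_n$.
2. For each $\varphi$ with $\|\varphi\|_{\rm Lip}\le c$, some $\Lambda\in\mathcal S_n$ satisfies $\|\Lambda-\Lambda_0-\varphi\|_\infty\le b_n$.
3. If $p_n<\infty$, every member of $\mathcal S_n$ is a piecewise polynomial of order $l$ with at most $p_n$ pieces.

### The efficient score and preliminary bounds

From now on $c$ and $C$ are generic constants, and we write $m=m_n$ and $b=b_n$. Probabilities are outer probabilities where needed. We work on the event in A4. Mixing with the function in A4(1) shows that the suprema defining $lr$ may be taken over strictly positive $\Lambda$.

**The log-likelihood of one observation.** For a function $f$ on $\mathcal T$, put $f_i=(f(U_i),f(V_i))^\top$. Let $\mathbf 1=(1,1)^\top$, $G(y)=1-\exp(-e^y)$ and $y_i=(\log\Lambda_0)_i+\beta_0^\top Z_i\mathbf 1$. For $x,y\in\mathbb R^2$ define

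$$\pi_i(y)=\Delta_{1i}G(y_1)+\Delta_{2i}\{G(y_2)-G(y_1)\}_++\Delta_{3i}\{1-G(y_2)\},\qquad \ell_i(x)=\log\frac{\pi_i(y_i+x)}{\pi_i(y_i)}.$$

Since $G'$ is log-concave, $\ell_i$ is concave with values in $[-\infty,\infty)$, by Prékopa's theorem.

The vector $y_i$ is bounded, and its second coordinate exceeds its first by at least $c$. Fix $c_1>0$ so small that a positive gap persists at $y_i+x$ whenever $x_1\le3c_1$ and $x_2\ge-3c_1$. The first five derivatives of $\ell_i$ are then bounded on $|x|\le3c_1$.

If $\Delta_{2i}=1$, the Hessian on this ball is at most $-c\,\mathrm{Id}$. To see this, put $D=G(y_2)-G(y_1)$, $g_j=G'(y_j)$ and $\bar g=(g_2-g_1)/D$. The negative Hessian of $\log D$ is the quadratic form

$$\frac{g_1g_2}{D^2}(x_1-x_2)^2+\frac{g_1}{D}(1-e^{y_1}-\bar g)x_1^2+\frac{g_2}{D}(\bar g-1+e^{y_2})x_2^2.$$

Both brackets involving $\bar g$ are positive, because $\bar g$ is a weighted mean of $1-e^y$ over $(y_1,y_2)$.

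Let $\dot\ell_i$ and $\ddot\ell_i$ be the gradient and Hessian of $\ell_i$ at zero. Given $(U_i,V_i,Z_i)$, the vector $\dot\ell_i$ is centered with covariance $J_i=-E(\ddot\ell_i\mid U_i,V_i,Z_i)$. The eigenvalues of $J_i$ lie in $[c,C]$.

**The least favorable direction.** We follow the integral-equation argument of Huang and Wellner (1997), keeping the constants free of $K$. For a unit vector $e$, minimize

$$E\,(e^\top Z_i\mathbf 1-f_i)^\top J_i(e^\top Z_i\mathbf 1-f_i)$$

over $f\in L^2(\mathcal T)$. By A2, $Ef_i^\top J_if_i\asymp\int f^2$. So the minimizer is unique, bounded in $L^2$, and linear in $e$. Write it as $e^\top h$.

The normal equation has the form

$$A(x)f(x)+\int k(x,y)f(y)\,dy=r(x),\qquad A\ge c.$$

Its coefficients are obtained by integrating entries of $J_i$ against the density in A2, with a factor $e^\top Z$ in $r$. These entries and the density are bounded and Lipschitz on the triangle. Hence $A$ and $r$ are bounded and Lipschitz, $k$ is bounded, and $x\mapsto k(x,\cdot)$ is Lipschitz into $L^1$. The equation shows first that $f$ is bounded and then that it is Lipschitz. Thus

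$$\|t^\top h\|_{\rm Lip}\le C|t|\qquad(t\in\mathbb R^K).\tag{1}$$

Let $W_i$ be the $2\times K$ matrix with rows $\{Z_i-h(U_i)\}^\top$ and $\{Z_i-h(V_i)\}^\top$. Then

$$\xi_i=W_i^\top\dot\ell_i,\qquad I=EW_i^\top J_iW_i,\qquad EW_i^\top\ddot\ell_if_i=0\quad\text{for all }f\in L^2.\tag{2}$$

By A2, the law of $(U,V,Z)$ is bounded above and below by constant multiples of the product of the laws of $(U,V)$ and $Z$. It follows that $e^\top Ie\ge c\operatorname{Var}(e^\top Z)$. It also follows that $|W_ie|$ is uniformly sub-Gaussian, even conditionally on $(U_i,V_i)$. So the eigenvalues of $I$ lie in $[c,C]$. In the proof of Theorem 1 we make a linear change of $Z$ so that $I=\mathrm{Id}$.

Define the jointly concave function

$$\mathcal L(t,f)=\sum_i\ell_i(W_it+f_i).$$

For $f=\log(\Lambda/\Lambda_0)+t^\top h$, it equals $\log\{L_n(\beta_0+t,\Lambda)/L_n(\beta_0,\Lambda_0)\}$.

**The size of $f$.** A fitted $f$ can be large near the ends of $\mathcal T$. We therefore use the bounded transform $\tilde f=2\tanh(f/2)$, applied coordinatewise to vectors. Put

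$$N(f)=n\int_{\mathcal T}f^2,\qquad d_i(x)=|\tilde x|^2+\{-\ell_i(x)-2\}_+,\qquad\Omega(f)=N(\tilde f)+\sum_i\{-\ell_i(f_i)-2\}_+.$$

Let $\mathcal Q=\{x:x_1\le c_1,\ x_2\ge-c_1\}$. For $x\in\mathcal Q$ and $|s|\le c_1$,

$$|\nabla\ell_i(x+s)-\nabla\ell_i(s)-\ddot\ell_i\tilde x|\le C\{|s||\tilde x|+d_i(x)\}.\tag{3}$$

For $|x|\le c_1$ this is Taylor's theorem. For $|x|>c_1$ we have $d_i(x)\ge c$, and the left side is at most $C(1+\Delta_{3i}e^{x_2})$. Here we use that $G'/G$ is bounded and that the middle cell has probability bounded below. If $\Delta_{3i}=1$, then $-\ell_i(x)$ is a multiple of $e^{x_2}-1$ with factor at least $c$. This proves (3).

**Function classes.** Let $C_1=\|\log\Lambda_0\|_{\rm Lip}+1$. Let $\mathcal F^*$ consist of the functions $f$ for which $f(x)+C_1x$ is nondecreasing, and put $m^*=\max(m,n^{1/3})$.

If $(p_n+K)\log n\ge n^{1/3}$, set $\mathcal F=\mathcal F^*$; in this case $m=m^*$. Otherwise, let $\mathcal F$ consist of those members of $\mathcal F^*$ of the form $\log(\Lambda/\Lambda_0)+t^\top h$, with $|t|\le1$ and $\Lambda$ a positive piecewise polynomial as in A4(3).

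Call $f$ *ordered* if $\Lambda_0(u)e^{f(u)}\le\Lambda_0(v)e^{f(v)}$ whenever $v-u\ge\eta$. If $f\in\mathcal F^*$ exceeds $c_1$ at a point of $[\tau_0,\tau_1-\eta]$, then it exceeds $c_1/2$ on an interval of fixed length to the right. The symmetric statement holds for values below $-c_1$ on $[\tau_0+\eta,\tau_1]$. Hence, for some $c_2>0$,

$$f\in\mathcal F^*\text{ and }N(\tilde f)\le c_2n\quad\Longrightarrow\quad f\text{ is ordered and all }f_i\in\mathcal Q.\tag{4}$$

**Consequences of the growth condition.** Suppose $R_n=o(\sqrt K)$. Then $Km/n$, $m^2\log n/n$ and $mb^2$ tend to zero. Since $m\ge\min(n^{1/3},K)$, for large $n$ we have

$$K=o(n^{2/3}),\qquad K^2/n\le m,\qquad Kb^2\le m,\qquad R_n=O(m).\tag{5}$$

The third bound is immediate if $K\le m$. Otherwise $m\ge n^{1/3}$, and $Kb^2\le m^2b^2\le m$.

We can therefore choose $\omega_n$ with

$$\omega_n/m^*\to\infty,\qquad\omega_n(K+\log n)/n\to0.$$

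The proofs of the theorems use Lemmas 1–4, which are stated and proved after them.

### Proof of Theorem 1

Let $\mathbb A$ be either $\mathbb R^K$ or $\mathbb B-\beta_0$. Write $\mathbb A=t_0+\operatorname{range}(P)$, where $P$ is an orthogonal projection and $Pt_0=0$. Then $n|t_0|^2$ equals $0$ or $\zeta_n$. Put

$$t_1=t_0+P\bar\xi,\qquad pl(\mathbb A)=\sup_{t\in\mathbb A,\ \Lambda\in\mathcal S_n}\mathcal L\{t,\log(\Lambda/\Lambda_0)+t^\top h\},$$

and let $pl_0$ be the corresponding supremum with $t=0$. The main task is to show that

$$pl(\mathbb A)=\mathcal L(t_1,0)+pl_0+O_P(R_n).\tag{6}$$

Below, a *fit* is a point that comes within $1/n$ of the relevant supremum.

**Step 1: the fit at $t=0$.** Let $f^\circ=\log(\Lambda/\Lambda_0)$ for the function $\Lambda$ in A4(1). Then $\Omega(f^\circ)\le Cna_n^2\le Cm$. Taylor's theorem and Lemma 1(c) give $\mathcal L(0,f^\circ)\ge-O_P(m)$.

The fit $f^0$ at $t=0$ is ordered and belongs to $\mathcal F$. By Lemma 1(d),

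$$\Omega(f^0)=O_P(m),\qquad pl_0=O_P(m).\tag{7}$$

**Step 2: the lower bound.** Apply Lemma 4 to $f^0$ with $w=0$, $w'=t_1^\top h$ and $\varepsilon=C|t_1|$. Its hypotheses follow from (1), (5), (7) and Lemma 2. We obtain $\Lambda'\in\mathcal S_n$ such that $f'=\log(\Lambda'/\Lambda_0)+t_1^\top h$ is ordered and

$$\mathcal L(0,f')\ge pl_0-O_P(R_n).$$

Lemma 1(d) then gives $\Omega(f')=O_P(m)$. By Lemma 3(a),

$$pl(\mathbb A)\ge\mathcal L(t_1,f')\ge\mathcal L(t_1,0)+pl_0-O_P(R_n)\ge\mathcal L(t_1,0)-O_P(m).\tag{8}$$

**Step 3: localization.** Put $\Gamma(t,f)=n|t-t_1|^2+\Omega(f)$. Let $(\mathcal G,\mu)$ be $(\mathcal F^*,m^*)$ or $(\mathcal F,m)$. When $\Omega(f)\le\omega_n$, the errors in Lemma 3 are

$$O_P\big(\sqrt{\mu\{\Omega(f)+\mu\}}\big)+o_P\{\Omega(f)+\mu\},$$

by (5) and the choice of $\omega_n$. Combining Lemma 3 with (4) and Lemma 1(d) gives

$$\mathcal L(t,f)-\mathcal L(t_1,0)\le-c\,\Gamma(t,f)+O_P(\mu),\tag{9}$$

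uniformly over $t\in\mathbb A$ and $f\in\mathcal G$ with $\Gamma(t,f)\le\omega_n$.

Let $(\hat t,\hat f)$ be the fit for $pl(\mathbb A)$. We use a standard convexity argument (see Hjort and Pollard, 1993). Along the segment

$$\big(t_1+\theta(\hat t-t_1),\ \theta\hat f\big),\qquad0\le\theta\le1,$$

the function $\Gamma$ is continuous into $[0,\infty]$ and starts at zero. Wherever $\Gamma\le\omega_n$ on the segment, $|\theta\hat t|=o_P(1)$, so $\theta\hat f\in\mathcal F^*$ by (1).

If $\Gamma(\hat t,\hat f)>\omega_n$, then $\Gamma=\omega_n$ at some point of the segment. At that point, concavity and (8) make the left side of (9) at least $-O_P(m)$. The right side is $-c\omega_n+O_P(m^*)$. This event therefore has probability tending to zero.

So $\Gamma(\hat t,\hat f)\le\omega_n$ and $\hat f\in\mathcal F$ with probability tending to one. Applying (8) and (9) again, now with $\mu=m$, gives

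$$\Gamma(\hat t,\hat f)=O_P(m).$$

**Step 4: the upper bound.** Apply Lemma 4 to $\hat f$ with $w=\hat t^\top h$, $w'=0$ and $\varepsilon=C|\hat t|$. This is allowed because $n|\hat t|^2b^2=O_P\{(K+m)b^2\}=O_P(m)$. It yields

$$\mathcal L(0,\hat f)\le pl_0+O_P(|\hat t|)\,(m+b\sqrt{nm}).$$

Put $\delta=|\hat t-t_1|$, so that $|\hat t|\le|t_1|+\delta$. Both parts of Lemma 3 now give

$$pl(\mathbb A)\le\mathcal L(t_1,0)+pl_0+O_P(R_n)-cn\delta^2+O_P(1)\,\delta\,(m+b\sqrt{nm}).$$

The last two terms sum to at most $O_P(m^2/n+mb^2)=O_P(R_n)$. Together with (8), this proves (6).

**Step 5: the distribution.** Subtract the two versions of (6) and use Lemma 2. With $t_0$ and $P$ now referring to $\mathbb B-\beta_0$,

$$lr=|S-\sqrt n\,t_0|^2+O_P(R_n+K|t_0|),\qquad S=n^{-1/2}\sum_i(\mathrm{Id}-P)\xi_i.$$

Since $K^2/n\le R_n$, we have $K|t_0|\le\sqrt{R_n\zeta_n}=o(\sqrt q)$. This is the stated expansion.

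The vectors $\chi_i=(\mathrm{Id}-P)\xi_i$ are centered, isotropic and uniformly sub-Gaussian in a space of dimension $q$. By passing to subsequences, it suffices to treat constant $q$ with convergent $\zeta_n$, and $q\to\infty$. In the first case, Lyapunov's theorem applies.

In the second case,

$$n^{-1}\sum_i|\chi_i|^2=q+O_P(q/\sqrt n)=q+o_P(\sqrt q),\qquad\sqrt n\,t_0^\top S=O_P(\sqrt{\zeta_n})=o_P(\sqrt q).$$

For the off-diagonal terms we use Theorem 1 of Hall (1984). It states that $\sum_{i<j}H(\chi_i,\chi_j)$, for a symmetric degenerate kernel $H$, is asymptotically normal with variance $n^2EH^2/2$ if

$$\frac{EH_*^2+n^{-1}EH^4}{(EH^2)^2}\to0,\qquad H_*(x,y)=EH(\chi_1,x)H(\chi_1,y).$$

Here $H(x,y)=H_*(x,y)=x^\top y$, with $EH^2=q$ and $EH^4\le Cq^2$. Hence $(lr-q-\zeta_n)/\sqrt{2q}$ converges to $N(0,1)$. The same holds for $\chi^2_q(\zeta_n)$. In both cases the limit is continuous, so the distribution functions converge uniformly. $\square$

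### Proof of Theorem 2

Take $p_n=\infty$ and $a_n=b_n=Cn^{-1/3}$. Then $m\asymp n^{1/3}$ and $\mathcal F=\mathcal F^*$. Let $D_k$ be the $k$th derivative of $s\mapsto\ell_1(s\mathbf 1)$ at zero. Put

$$\iota=ED_1^2=-ED_2,\qquad\upsilon=E(D_1^2+D_2)^2,\qquad\varepsilon=\frac K{2n\iota},\qquad\psi=\Lambda_0-1.$$

We have $n\varepsilon^2\asymp K^2/n\ge cm$. Each of $\varepsilon m$, $\varepsilon\sqrt n$, $n\varepsilon^{5/2}$ and $m\sqrt{K\log n/n}$ is $o(n\varepsilon^2)$.

**Step 1: choice of baseline.** The proof of (7) used no growth condition on $K$. Apply Lemma 4 to $f^0$ with $w=0$ and $w'=-\varepsilon\psi$. It gives $\Lambda'\in\mathcal S_n$ and $f'$ with

$$\log(\Lambda'/\Lambda_0)=f'+\varepsilon\psi,\qquad\mathcal L(0,f')\ge pl_0-O_P(\varepsilon m).$$

By Lemma 1(d), $\Omega(f')=O_P(m)$. None of these objects depends on the covariates.

Let $x_i=f'_i$ if $|f_i'|\le c_1$, and $x_i=0$ otherwise. Put

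$$x_i'=x_i+\varepsilon\psi_i,\qquad\phi_i(s)=\ell_i(x_i'+s\mathbf 1)-\ell_i(x_i'),\qquad\phi_{ik}=\phi_i^{(k)}(0).$$

By (3) and (4), replacing $f_i'$ by $x_i$ changes an increment of $\ell_i$ over a step $z$, $|z|\le c_1$, by at most $C|z|d_i(f_i')$. Thus, for any $t$ with $\max_i|t^\top Z_i|=O_P(\sqrt{K\log n/n})$,

$$lr\ge2\sum_i\{\ell_i(x_i')-\ell_i(x_i)\}+2\sum_i\phi_i(t^\top Z_i)+o_P(n\varepsilon^2).\tag{10}$$

Also $\sum_i|x_i'|^2=O_P(n\varepsilon^2)=o_P(n)$. So the average of any fixed polynomial in $\phi_{i1},\dots,\phi_{i4}$ equals the expectation of that polynomial in $D_1,\dots,D_4$, up to $o_P(1)$. In particular, both

$$A=n^{-1}\sum_i\phi_{i1}^2\qquad\text{and}\qquad B=-n^{-1}\sum_i\phi_{i2}$$

equal $\iota+o_P(1)$.

**Step 2: a cancellation.** The identity $G''(y)=(1-e^y)G'(y)$ gives

$$\phi_{i1}^2+\phi_{i2}=\nabla\ell_i(x_i')^\top\{\mathbf 1-(\Lambda_0)_i\,e^{x_i'}\},$$

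where the product and exponential are coordinatewise. The same identity at zero gives $D_1^2+D_2=-\dot\ell_1^\top\psi_1$. Hence $\upsilon=-E\psi_1^\top\ddot\ell_1\psi_1$.

Let $H=\sum_i\nabla\ell_i(x_i')^\top\psi_i$. Then $H=O_P(\sqrt n+n\varepsilon)=O_P(n\varepsilon)$. Expanding around $x_i'$ gives

$$2\sum_i\{\ell_i(x_i')-\ell_i(x_i)\}=2\varepsilon H+n\varepsilon^2\upsilon+o_P(n\varepsilon^2).$$

Since $|x_i-\tilde f_i'|\le Cd_i(f_i')$, Lemma 1(a,c) gives

$$n(A-B)=-H-\sum_i\dot\ell_i^\top\{(\Lambda_0)_i\,x_i'\}+O\Big(\sum_i|x_i'|^2\Big)=-H+O_P(n\varepsilon^2).$$

Therefore $K(A/B-1)=-2\varepsilon H+o_P(n\varepsilon^2)$. The terms in $H$ cancel. For any $Q=K+O_P(\sqrt K)$,

$$2\sum_i\{\ell_i(x_i')-\ell_i(x_i)\}+QA/B=Q+n\varepsilon^2\upsilon+o_P(n\varepsilon^2).\tag{11}$$

**Step 3: two ascent steps.** Condition on all data except the $n\times K$ covariate matrix $\mathbf Z$, whose entries remain independent standard normals. We use Gaussian conditioning, as in Bolthausen (2014).

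Let $u=(\phi_{i1})_{i\le n}$, and let $P_u$ project onto $u^\perp$. Put

$$S=\mathbf Z^\top u,\qquad Q=|S|^2/|u|^2\sim\chi^2_K,\qquad t'=S/(nB).$$

We can write $\mathbf Z=uS^\top/|u|^2+P_u\tilde{\mathbf Z}$, with $\tilde{\mathbf Z}$ a standard Gaussian matrix independent of $S$. Then

$$s:=\mathbf Zt'=\gamma u+\sigma P_uX,\qquad\gamma=\frac Q{nB},\qquad\sigma^2=\frac{\gamma A}B,$$

where $X\sim N(0,\mathrm{Id}_n)$ is independent of $S$. So $s_i=\gamma'u_i+\sigma X_i$, where $\gamma'=\gamma+O_P(\sigma/\sqrt n)$. Each of $\gamma$, $\gamma'$ and $\sigma^2$ equals $2\varepsilon\{1+o_P(1)\}$.

We have $u^\top s=QA/B$ exactly. Up to errors $o_P(n\varepsilon^2)$, Gaussian moments give

$$\sum_i\phi_{i2}s_i^2=-QA/B+4n\varepsilon^2ED_1^2D_2,\qquad\sum_i\phi_{i3}s_i^3=12n\varepsilon^2ED_1D_3,\qquad\sum_i\phi_{i4}s_i^4=12n\varepsilon^2ED_4.$$

Moreover, $\sum_i|s_i|^5=O_P(n\varepsilon^{5/2})$. Taylor's theorem yields

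$$2\sum_i\phi_i(s_i)=QA/B+n\varepsilon^2E(4D_1^2D_2+4D_1D_3+D_4)+o_P(n\varepsilon^2).\tag{12}$$

For the second step, put $r=P_u\{\phi_i'(s_i)\}_{i\le n}$. Since $\phi_i'(s_i)=u_i+\sigma\phi_{i2}X_i+O(|\gamma'|+s_i^2)$,

$$|r|^2=2n\varepsilon\{ED_2^2+o_P(1)\},\qquad\max_i|r_i|=O_P(1).$$

Let $\Pi$ project onto $S^\perp$, and put $t''=\Pi\tilde{\mathbf Z}^\top r/(nB)$. Given $S$, the matrix $\tilde{\mathbf Z}\Pi$ is independent of $X$, and hence of $r$. Repeating the decomposition above gives

$$s':=\mathbf Zt''=\gamma_2r+\sigma_2P_{u,r}X',\qquad\gamma_2=\frac{Q'}{nB},\qquad\sigma_2^2=\frac{\gamma_2|r|^2}{nB}.$$

Here $Q'\sim\chi^2_{K-1}$, $X'$ is a new standard Gaussian vector, and $P_{u,r}$ projects orthogonally to $u$ and $r$. It follows that

$$\sum_i\phi_i'(s_i)s_i'=\gamma_2|r|^2,\qquad-\sum_i\phi_{i2}s_i'^2=\gamma_2|r|^2\{1+o_P(1)\}.$$

Also $\max_i(|s_i|+|s_i'|)=O_P(\sqrt{K\log n/n})$. Therefore

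$$2\sum_i\{\phi_i(s_i+s_i')-\phi_i(s_i)\}=4n\varepsilon^2ED_2^2+o_P(n\varepsilon^2).\tag{13}$$

The three cell probabilities sum to one. Differentiating this identity four times gives

$$E(D_4+4D_1D_3+3D_2^2+6D_1^2D_2+D_1^4)=0.$$

So (12) and (13) sum to $QA/B+n\varepsilon^2(2ED_2^2-\upsilon)+o_P(n\varepsilon^2)$. Take $t=t'+t''$ in (10) and use (11) to obtain

$$lr\ge Q+\Big\{\frac{ED_2^2}{(ED_2)^2}+o_P(1)\Big\}\frac{K^2}{2n}.$$

The ratio is at least one. The statement about the level follows because $(Q-K)/\sqrt{2K}$ is asymptotically standard normal. $\square$

### Lemma 1 and its proof

**Lemma 1.** *Let $(\mathcal G,\mu)$ be $(\mathcal F^*,m^*)$ or $(\mathcal F,m)$, and write $\Omega'=\Omega(f)+\mu$. The following hold uniformly in $f\in\mathcal G$.*

*(a) $\sum_id_i(f_i)=O_P(\Omega')$.*

*(b) $|\sum_iW_i^\top\ddot\ell_i\tilde f_i|=O_P\{\sqrt{(K+\mu)\Omega'}\}$.*

*(c) $\sum_i\dot\ell_i^\top(k\tilde f)_i=O_P(\Omega')$, uniformly over $\|k\|_{\rm Lip}\le C$.*

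*(d) If $f$ is ordered, then $\mathcal L(0,f)\le-c\,\Omega(f)+O_P(\mu)$.*

*Proof.* Consider the functions $g=\tilde f\,1_{[y,\tau_1]}$ with $f\in\mathcal G$ and $y\in\mathcal T$. Give them the empirical norm $\|g\|_n^2=n^{-1}\sum_i|g_i|^2$. We use two entropy bounds, valid in every $L^2$ space of a probability measure (van der Vaart and Wellner, 1996, Theorem 2.7.5 and Section 2.6).

- Uniformly bounded functions of uniformly bounded variation have $\epsilon$-entropy at most $C/\epsilon$.
- A bounded monotone transform of a $D$-dimensional vector space has $\epsilon$-entropy at most $CD\log(C/\epsilon)$.

The first bound covers $\mathcal F^*$. For the polynomial class $\mathcal F$, discretize $t$ using (1). Then enumerate the at most $(2n+1)^{p_n+1}$ positions of the breakpoints and of $y$ among the inspection times. For each choice, $\tilde f$ is a monotone transform of $\Lambda e^{t^\top h}/\Lambda_0$. The second bound gives entropy at most $C(p_n+K)\log(Cn/\epsilon)$.

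In both cases, for $\sigma\ge r:=\sqrt{\mu/n}$, the integral of the square root of the entropy from $0$ to $C\sigma$ is at most $C\sqrt\mu\,\sigma$.

Let $\Phi_i:[-2,2]^2\to\mathbb R^d$ be determined by observation $i$, with $\Phi_i(0)=0$. Suppose that, for each unit vector $e$, the Lipschitz constant of $e^\top\Phi_i$ has sub-Gaussian norm at most $C$ conditionally on $(U_i,V_i)$. We claim that, uniformly in $g$,

$$\Big|\sum_i\{\Phi_i(g_i)-E\Phi_i(g_i)\}\Big|=O_P\Big(\sqrt{(d+\mu)\{N(g)+\mu\}}\Big).\tag{14}$$

Consider pairs $(\theta,g)$ with $0\le\theta\le1$ and $\theta^2N(g)\le\mu$. Let $\hat\sigma$ be the larger of $r$ and $\sup\theta\|g\|_n$. Symmetrize, and condition on the inspection times. For each $e$, the symmetrized process is sub-Gaussian in a metric of diameter at most $C\sqrt n\,\hat\sigma$. This metric is dominated by $C\sqrt n(|\theta-\theta'|+\|g-g'\|_n)$.

Dudley's inequality (Vershynin, 2018, Theorem 8.1.6) bounds the supremum of such a process by a constant times the sum of the entropy integral and $u$ times the diameter, with probability at least $1-2e^{-u^2}$. Take a union bound over a $1/2$-net of the unit sphere with at most $5^d$ points. This gives

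$$E\sup_{\theta,g}\theta\Big|\sum_i\{\Phi_i(g_i)-E\Phi_i(g_i)\}\Big|\le C\sqrt{n(d+\mu)}\,E\hat\sigma.$$

Applying this with $\Phi_i(x)=|x|^2$, and using $\theta^2\le\theta$, shows that $E\hat\sigma^2\le Cr^2+CrE\hat\sigma$. Hence $E\hat\sigma\le Cr$. The choice $\theta^2=\mu/\{N(g)+\mu\}$ proves (14).

Part (a) follows with $\Phi_i(x)=|x|^2$. Part (b) follows with $\Phi_i(x)=W_i^\top\ddot\ell_ix$ and (2). For (c), take $\Phi_i(x)=\dot\ell_i^\top x$ and write $k=k(\tau_0)+\int k'(y)1_{[y,\tau_1]}\,dy$.

For (d), we use the averaged-density device (van de Geer, 2000). Set

$$\Phi_i(\tilde x)=2\log\frac{1+e^{\ell_i(x)}}2.$$

This function is Lipschitz in $\tilde x$, because $G'(y)\le Ce^{-|y|}$. It is at least $\max\{\ell_i(x),-2\}$, so

$$\ell_i(x)\le\Phi_i(\tilde x)-\{-\ell_i(x)-2\}_+.$$

The variable $\rho_i=e^{\ell_i(f_i)}-1$ is bounded, and hence $\Phi_i(\tilde f_i)\le\rho_i-c\rho_i^2$. If $f$ is ordered, then $E\rho_i=0$. The two outer cells give $E\rho_i^2\ge cE|\tilde f_i|^2$. Thus $nE\Phi_i(\tilde f_i)\le-cN(\tilde f)$, and (14) proves (d). $\square$

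### Lemma 2 and its proof

**Lemma 2.** *Under the conditions of Theorem 1, let $s_i=W_it_1$. Then*

$$n|t_1|^2=O_P(K),\qquad\max_i|s_i|=O_P\Big(\sqrt{\frac{K\log n}n}\Big),\qquad\sum_i|s_i|^4=O_P(K^2/n),$$

$$|P\nabla_t\mathcal L(t_1,0)|=O_P(K),$$

$$2\mathcal L(t_1,0)=n|\bar\xi|^2-n|\bar\xi-t_1|^2+O_P\big(K^2/n+K/\sqrt n+K|t_0|\big).$$

*Proof.* Let $M_i=W_i^\top\ddot\ell_iW_i+\mathrm{Id}$, which has mean zero. Sub-Gaussian tails, Bernstein's inequality and a net of the sphere give the operator-norm bounds

$$\max_i\|W_i\|^2=O_P(K+\log n),\qquad\Big\|\sum_iW_i^\top W_i\Big\|=O_P(n),\qquad\Big\|\sum_iM_i\Big\|=O_P(\sqrt{nK}).\tag{15}$$

Also, $E\|W_i\|^k\le C_kK^{k/2}$ for each $k$.

Put $u_j=P\xi_j$ and $v_i=n^{-1}\sum_{j\ne i}u_j$. Then

$$s_i=W_i(t_0+v_i)+W_iu_i/n.$$

Given $v_i$, the first term is sub-Gaussian with scale $C|t_0+v_i|$. The second is at most $C\|W_i\|^2/n$. This gives $E|s_i|^4\le CK^2/n^2$. Together with $E|\bar\xi|^2=K/n$ and a union bound, it proves the first three assertions.

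Since $P(\bar\xi-t_1)=0$, Taylor's theorem gives

$$|P\nabla_t\mathcal L(t_1,0)|\le\Big\|\sum_iM_i\Big\|\,|t_1|+C\Big\|\sum_iW_i^\top W_i\Big\|^{1/2}\Big(\sum_i|s_i|^4\Big)^{1/2}=O_P(K).$$

Let $\Theta_i$ be the third derivative of $t\mapsto\ell_i(W_it)$ at zero. The remainder in the last assertion is

$$\sum_it_1^\top M_it_1+\frac13\sum_i\Theta_i[t_1,t_1,t_1]+O_P(K^2/n).$$

We use the following counting rule. Sum a kernel of $k$ observations over distinct indices. If the kernel is conditionally centered in each of $d$ of its arguments, the sum has $L^2$ norm at most $Cn^{k-d/2}$ times that of the kernel. To prove this, fix the other $k-d$ indices, use orthogonality in the centered ones, and apply Minkowski's inequality.

*The quadratic term.* By (15), removing $t_0$ costs $O_P(K|t_0|)$. What remains is $n^{-2}\sum_{i,j,k}u_j^\top M_iu_k$. We bound the sum before division by $n^2$.

- For distinct indices, and for $j=k\ne i$, the kernel has norm $O(K)$. These terms contribute $O_P(n^{3/2}K)$.
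- The terms with $i=j=k$ contribute $O_P(nK^2)$.
- For $i=j\ne k$, and symmetrically, split $M_iu_i$ into its mean and a centered part. The mean has length $O(K)$ and contributes $O_P(n^{3/2}K)$. The centered part gives a kernel of norm $O(K^{3/2})$ and contributes $O_P(nK^{3/2})$.

The result is $O_P(K/\sqrt n+K^2/n)$.

*The cubic term.* Replacing $t_1$ by $v_i$ in the $i$th summand costs at most

$$C\sum_i|W_i(t_0+u_i/n)|\,(|s_i|^2+|W_iv_i|^2)=O_P(K|t_0|+K^2/n).$$

What remains is $n^{-3}\sum_i\sum_{j,k,l\ne i}\Theta_i[u_j,u_k,u_l]$. Write $\Theta_i=\bar\Theta+(\Theta_i-\bar\Theta)$, where $\bar\Theta=E\Theta_i$ has bounded operator norm. Every resulting kernel has norm $O(K^{3/2})$.

For $\Theta_i-\bar\Theta$, the counting rule gives $O_P(n^2K^{3/2})$ for each pattern of coincidences among $j,k,l$. For $\bar\Theta$, the terms with $j=k=l$ give the same bound. In all other terms some index, say $l$, occurs exactly once. Since $\operatorname{Cov}(u_l)\le\mathrm{Id}$,

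$$E\,\bar\Theta[u_j,u_k,u_l]^2\le CE|u_j|^2|u_k|^2\le CK^2.$$

These terms contribute $O_P(n^{5/2}K)$. Dividing by $n^3$ completes the proof. $\square$

### Lemma 3 and its proof

**Lemma 3.** *Assume the conditions of Theorem 1 and use the notation of Lemma 1. The following hold uniformly over $f\in\mathcal G$ with $\Omega(f)\le\omega_n$.*

*(a)*
$$\mathcal L(t_1,f)=\mathcal L(t_1,0)+\mathcal L(0,f)+O_P\big(K\sqrt{\Omega'/n}+\Omega'\sqrt{K\log n/n}\big).$$

*(b) Uniformly over $t\in\mathbb A$ with $n|t-t_1|^2\le\omega_n$,*
$$\mathcal L(t,f)\le\mathcal L(t_1,f)-cn|t-t_1|^2+O_P\Big\{\frac{K^2+(K+\log n)\Omega'^2}n\Big\}.$$

*Proof.* By (4) and Lemma 2, we may assume that all $f_i\in\mathcal Q$ and all $|s_i|\le c_1$. Integrating (3) from $0$ to $s_i$ bounds the error in (a) by

$$|t_1|\,\Big|\sum_iW_i^\top\ddot\ell_i\tilde f_i\Big|+C\Big(\sum_i|s_i|^4\sum_i|\tilde f_i|^2\Big)^{1/2}+C\max_i|s_i|\sum_id_i(f_i).$$

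Lemmas 1 and 2 give (a).

The right side of (3) is also at most $C\{|s|^2+d_i(x)\}$. Sum the $|s_i|^2$ terms by Cauchy–Schwarz, and sum the $d_i$ terms using $\max_i\|W_i\|$. With (15) and Lemmas 1 and 2, this gives

$$|P\nabla_t\mathcal L(t_1,f)|=O_P\big(K+\sqrt{K+\log n}\;\Omega'\big).\tag{16}$$

Write $t-t_1=\delta e$ with $|e|=1$. Each summand of $\mathcal L(\cdot,f)$ lies below its tangent at $t_1$. If $\Delta_{2i}=1$ and $|f_i|\le c_1$, it lies below that tangent by at least $c\min(\delta^2|W_ie|^2,c_1^2)$.

For a sufficiently large constant $M$, the second- and fourth-moment bounds give

$$E\,\Delta_{2i}\min\{(W_ie)_1^2,M\}\ge c\qquad\text{for all unit }e.$$

By symmetrization and the contraction principle, the sum of these variables deviates from its mean by $O_P(\sqrt{nK})$, uniformly in $e$. The number of indices with $|f_i|>c_1$ is at most $C\sum_id_i(f_i)=o_P(n)$, so they can be discarded. Since $\delta^2M\le c_1^2$ for large $n$,

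$$\mathcal L(t,f)\le\mathcal L(t_1,f)+\delta\,|P\nabla_t\mathcal L(t_1,f)|-cn\delta^2.$$

Now (16) and Young's inequality prove (b). $\square$

### Lemma 4 and its proof

**Lemma 4.** *Suppose $m=o(n)$. Let $w,w'$ be possibly random functions with $\|w\|_{\rm Lip}+\|w'\|_{\rm Lip}\le\varepsilon$, where $\varepsilon=o_P(1)$ and $n\varepsilon^2b^2=O_P(m)$. Let $\Lambda\in\mathcal S_n$ be positive, and suppose that $f=\log(\Lambda/\Lambda_0)+w$ belongs to $\mathcal F$ and satisfies $\Omega(f)=O_P(m)$.*

*With probability tending to one there is a positive $\Lambda'\in\mathcal S_n$, determined by $(\mathcal S_n,\Lambda,w,w',\varepsilon)$, such that $f'=\log(\Lambda'/\Lambda_0)+w'$ is ordered and*

$$\mathcal L(0,f')\ge\mathcal L(0,f)-O_P\{\varepsilon(m+b\sqrt{nm})\}.$$

*Proof.* We may assume $\varepsilon>0$. Let $\varrho=C_0\varepsilon$ for a large constant $C_0$, and define

$$F=\Lambda_0\Big(e^{-w}+\frac{e^{-w'}-e^{-w}}\varrho\Big),\qquad k=\frac{Fe^{w'}}{\Lambda_0}.$$

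Both $\|F-\Lambda_0\|_{\rm Lip}$ and $\|k-1\|_{\rm Lip}$ are at most $C(\varepsilon+1/C_0)$. By A4(2), some $\Lambda''\in\mathcal S_n$ lies within $b$ of $F$. Set

$$\Lambda'=(1-\varrho)\Lambda+\varrho\Lambda''\in\mathcal S_n,\qquad g=(\Lambda''-F)e^{w'}/\Lambda_0.$$

Then $\|g\|_\infty\le Cb$, and $g$ has total variation at most $C$. Since $(1-\varrho)e^{w'-w}=1-\varrho k$, we have the exact identity

$$e^{f'}-e^f=\varrho\{g-k(e^f-1)\}.\tag{17}$$

In particular,

$$(1-2\varrho)e^f\le e^{f'}\le e^f+3\varrho.\tag{18}$$

By the bounds on $f$ that gave (4), $f'$ is ordered.

We claim that

$$\ell_i(f_i')-\ell_i(f_i)\ge\varrho\,\dot\ell_i^\top(g-k\tilde f)_i-C\varrho\{d_i(f_i)+b|\tilde f_i|+\varrho b^2\}.\tag{19}$$

If $|f_i|\le c_1$, this follows from (17) by Taylor expansion in the variable $e^{f_i}-1$.

Otherwise $d_i(f_i)\ge c$, and it suffices to bound the left side below by $-C\varrho$. We use (18) for each of the three outcomes.

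- If $\Delta_{1i}=1$, the derivative of $\log G$ lies in $[0,1]$, so the loss is at most $-\log(1-2\varrho)$.
- If $\Delta_{3i}=1$, the log-likelihood is affine in $e^{f(V_i)}$ with bounded negative slope, so the loss is at most $C\varrho$.
- If $\Delta_{2i}=1$, the cell probability is at least $c$ because $f_i\in\mathcal Q$, and it decreases by at most $C\varrho$.

This proves (19).

Conditionally on the inspection times and covariates, the $\dot\ell_i$ are independent, bounded and centered. Apply Dudley's inequality to all functions with supremum norm at most $Cb$ and variation at most $C$. It gives

$$\sum_i\dot\ell_i^\top g_i=O_P\Big(\sqrt n\int_0^{Cb}\epsilon^{-1/2}\,d\epsilon\Big)=O_P(\sqrt{nb}).$$

We have $\sqrt{nb}\le m+b\sqrt{nm}$. This is clear if $mb\ge1$. If $mb<1$, then $m<p_n$, which forces $m\ge n^{1/3}$ and hence $nb\le n/m\le m^2$.

Finally, sum (19). Lemma 1(a,c) bounds $\sum_id_i(f_i)$ and $\sum_i\dot\ell_i^\top(k\tilde f)_i$ by $O_P(m)$. The two remaining terms, $b\sum_i|\tilde f_i|$ and $n\varrho b^2$, are $O_P(b\sqrt{nm})$. This proves the lemma. $\square$
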